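\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tOm}{\tilde{\Omega}}
\newcommand{\fin}{t_{\mathrm{end}}}

\title{Composition Stops at Factor Two\\ for Locally Private $k$-Core Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dhulipala, Li and Liu showed that core numbers can be released under local edge differential privacy with approximation ratio $1$ and additive error $O(\log(n)/\eps)$. The best earlier ratio was $2+\eta$. The earlier protocol divides a privacy budget among the messages of each vertex. The newer one polls a vertex up to $\Theta(n)$ times and needs the sparse vector technique to prove privacy. We ask whether any protocol of the earlier kind can beat the factor $2$, given unlimited rounds and computation.

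The answer is no. For constant $\eps$ and $\eta$, a protocol that pays for every message from a per-vertex budget and has ratio $2-\eta$ must have additive error $\tOm(n^{1/9})$. With advanced composition or concentrated privacy the bound is $\tOm(n^{1/10})$. Hence the two definitions of local edge privacy in current use are exponentially far apart. We also show that, however its privacy is proved, a protocol with ratio $2-\eta$ and polylogarithmic additive error needs $\tOm(n)$ rounds and $\tOm(n^2)$ calls to local randomizers. Private peeling is therefore optimal in both measures up to logarithmic factors. The same bounds hold for degeneracy and for low out-degree ordering.
\end{abstract}

\section{Introduction}

The $k$-core of a graph is its largest induced subgraph of minimum degree at least $k$. The core number of a vertex is the largest $k$ for which the vertex lies in the $k$-core. Core numbers are a standard way to rank the members of a network, and the edges of such networks are often sensitive. In the model of \emph{local edge differential privacy} (LEDP), every vertex keeps its own adjacency list, and an untrusted curator learns about the graph only by asking vertices for randomized messages.

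The literature uses two definitions of this model. In the first, each message has a privacy parameter, and the parameters of a vertex's messages must add up to at most a fixed budget. This is the original definition of local privacy~\cite{KLN11}, and it is the one adopted in the implementation of private core decomposition by Mundra et al.~\cite[Definition~2.4]{MPSL25}. The second definition only asks that the transcript as a whole be differentially private~\cite{ELRS23,DLR22}. It is usually treated as a slight generalization of the first.

The first private algorithm for core numbers~\cite{DLR22} satisfies both definitions. It has ratio $2+\eta$ and polylogarithmic additive error, and it uses polylogarithmically many rounds. Dhulipala, Li and Liu~\cite{DLL23} removed the multiplicative error by running the classical peeling algorithm with an AboveThreshold mechanism at every vertex. Their protocol satisfies the second definition, but adding up the parameters of its messages would give a budget linear in $n$. They point to this cost as the obstacle to private peeling, and to the $\mathsf P$-completeness of degeneracy~\cite{AM84} as an obstacle to improving the parallel approach.

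Neither obstacle is a lower bound. The curator may compute for as long as it likes, so $\mathsf P$-completeness does not constrain it. It could also try to spend the budget sparingly, by calling a vertex only when earlier messages suggest that the vertex is about to be peeled. This leads to our question.
\begin{quote}
\emph{Can a protocol that pays for every message approximate core numbers within a factor below~$2$, with small additive error?}
\end{quote}
We prove that it cannot. Repeatedly polling vertices that have nothing new to report is unavoidable for every fixed ratio below $2$.

\subsection{Our Contributions}

Graphs are simple and have $n$ vertices. We write $k(v)$ for the core number of $v$ and $d=\max_v k(v)$ for the degeneracy. Throughout, $\eps>0$ and $\eta\in(0,1]$ are constants and $n$ is sufficiently large. The notations $\tO$ and $\tOm$ hide powers of $\log n$ and factors depending on $\eps$ and $\eta$.

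\begin{definition}
A number $\hat y$ is a \emph{$(\phi,\zeta)$-approximation} of $y$ if $y-\zeta\le\hat y\le\phi y+\zeta$. A protocol \emph{$(\phi,\zeta)$-approximates} the degeneracy, or the core numbers, if on every graph it outputs such an approximation of $d$, or of all the $k(v)$, with probability at least $2/3$. For \emph{low out-degree ordering}, the output must instead be an ordering in which every vertex has at most $\phi d+\zeta$ later neighbors.
\end{definition}

\begin{definition}
A protocol is \emph{$\eps$-budgeted} if, in every execution and for every vertex, the randomizers applied to that vertex are $\eps_t$-differentially private with $\sum_t\eps_t\le\eps/2$. The parameters may be chosen adaptively, and there is no limit on the number of messages or rounds.
\end{definition}

Our main result covers budgeted protocols, and also the quadratic budgets used in advanced composition and in zero-concentrated differential privacy (zCDP)~\cite{BS16}.

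\begin{theorem}\label{thm:budget}
Suppose a protocol $(2-\eta,\zeta)$-approximates the core numbers, the degeneracy, or a low out-degree ordering.
\begin{enumerate}
\item If it is $\eps$-budgeted, then $\zeta=\tOm(n^{1/9})$.
\item Suppose it is $(\eps,1/n)$-LEDP, and the randomizers applied to each vertex are always $(\eps_t,\delta_t)$-private with $\sum_t(\eps_t^2+\delta_t)=O(1)$, or $\rho_t$-zCDP with $\sum_t\rho_t=O(1)$. Then $\zeta=\tOm(n^{1/10})$.
\end{enumerate}
\end{theorem}

Budgeted protocols achieve ratio $2+\eta$ with additive error $O(\log^3 n)$ for all three problems (Section~\ref{sec:upper}), so the threshold $2$ is sharp. Under the transcript definition, ratio $1$ and error $O(\log n)$ are possible~\cite{DLL23}. To our knowledge, this is the first separation of the two definitions for a standard graph problem. We do not claim that the exponents $1/9$ and $1/10$ are optimal.

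Our second result makes no assumption about how privacy is proved.

\begin{theorem}\label{thm:calls}
Let $1\le\zeta\le n^{1/9}$. Suppose an $(\eps,1/n)$-LEDP protocol $(2-\eta,\zeta)$-approximates the core numbers, the degeneracy, or a low out-degree ordering. Then on some graph of maximum degree $O(\zeta+\log n)$, with probability at least $1/20$, it makes $\tOm(n^2/\zeta^{12})$ calls to local randomizers and uses $\tOm(n/\zeta^8)$ rounds.
\end{theorem}

The exact protocol of~\cite{DLL23} uses $O(n)$ rounds and $O(n^2)$ calls. For polylogarithmic $\zeta$ both bounds are thus optimal up to logarithmic factors, and relaxing the ratio from $1$ to $1.99$ does not change this.

\paragraph{Idea of the proof.}
The hard graph contains many \emph{modules}. Some of them are peeled one after another, in a secret order, and the last one decides the degeneracy. The private edges of each module in this sequence are drawn using a short key, which is stored in the previous module. Until that key is known, no private protocol can tell these edges from uniformly random ones (Section~\ref{sec:keys}). Once the key is known, the curator must still find the module that it opens. This costs as much as polling a constant fraction of all modules, and the cost recurs for most keys in the sequence (Section~\ref{sec:lower}).

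\subsection{Related Work}

Henzinger, Sricharan and Zhu~\cite{HSZ24} obtained ratio $1$ through continual counting; see also the joint version~\cite{DHL25}. Their analysis charges a message only to the edges that affect it, so that protocol is not budgeted either. They also prove a logarithmic lower bound on the additive error in the central model, and an $\Omega(\sqrt n)$ bound for single-round local mechanisms with ratio $1$. Eden et al.~\cite{ELRS23} and Chen and Peng~\cite{CP26} prove LEDP lower bounds for subgraph counting, and the latter separate one round from two. For densest subgraph, Dinitz et al.~\cite{DKLV23} obtain purely additive guarantees under approximate LEDP using composition theorems. Theorem~\ref{thm:budget} shows that core numbers behave differently.

For users holding independent samples, Joseph, Mao, Neel and Roth~\cite{JMNR19} identified the gap between the sum of the privacy parameters and the privacy of the transcript. They and Joseph, Mao and Roth~\cite{JMR20} proved separations using purpose-built pointer-chasing problems, in which the analyst does not know which users hold the next pointer. We borrow that idea. The use of a key to force adaptivity goes back to the masked parity problem of~\cite{KLN11}. Those arguments rely on a user's whole input being protected. Here only single edges are protected, so a vertex can reveal many bits about its list, and each edge is known to two parties.

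Anderson and Mayr~\cite{AM84} found the threshold $2$ for parallel algorithms by simulating monotone circuits with peeling, and our gadgets follow their approach. The same threshold appears in distributed lower bounds~\cite{CSS19,BCF26}. These depend on distance or bandwidth in the network, and an LEDP curator is limited by neither. Our circuits use blank wires for routing, as in tri-state circuits~\cite{HKO23}, together with a standard compaction network~\cite{NS81} and the counting argument of Cantor~\cite{Can71}.

\section{Differential Privacy Background}

A mechanism $M$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[M(z)\in A]\le e^\eps\Pr[M(z')\in A]+\delta$ for all events $A$ and all neighboring inputs $z,z'$. The same inequality then holds for expectations of $[0,1]$-valued functions. Two graphs, or two adjacency lists, are neighbors if they differ in one edge. For inputs that differ in two edges, the guarantee holds with parameters $(2\eps,(1+e^\eps)\delta)$.

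We use two standard inequalities. A sum $X$ of independent indicators satisfies $\Pr[X\ge R]\le2^{-R}$ whenever $R\ge6\E X$. For $p\ge2$, martingale differences $D_j$ satisfy
\begin{equation}\label{eq:burk}
\Big\|\sum_j D_j\Big\|_p\le p\Big(\sum_j\|D_j\|_p^2\Big)^{1/2}.
\end{equation}
This is Burkholder's square function inequality~\cite{Bur88} followed by the triangle inequality in $L_{p/2}$. We write $\log$ for the binary logarithm.

\subsection{Local Edge Differential Privacy}

\begin{definition}
A \emph{protocol} starts its transcript with public random coins. At step $t$ it uses the transcript so far to choose a vertex $v_t$ and a randomized map $R_t$ on adjacency lists. It then appends $R_t(N(v_t))$, where $N(v)$ is the list of $v$. Each step is a \emph{call}. A \emph{round} is a batch of calls to distinct vertices that are chosen together. The output is a function of the transcript. The protocol is \emph{$(\eps,\delta)$-LEDP} if the transcript is an $(\eps,\delta)$-differentially private function of the graph.
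\end{definition}

Vertices that keep private coins between calls, as in~\cite{DLL23}, fit this definition: let $R_t$ be the conditional law of the next message given the list and the transcript. We assume that a protocol has a fixed number $\fin$ of steps, which may be arbitrarily large. A protocol that halts almost surely can be truncated and padded with empty steps, at an arbitrarily small loss in success probability. We write formulas for discrete messages; in general one uses densities.

The Hellinger distance is given by $h^2(\mu,\nu)=1-\sum_y\sqrt{\mu(y)\nu(y)}=\frac12\sum_y(\sqrt{\mu(y)}-\sqrt{\nu(y)})^2$. It is a metric bounded by $1$, and $h^2$ is jointly convex. It gives one measure of cost that covers all our theorems.

\begin{definition}
Let $\gamma_t$ be the maximum of $h(R_t(a),R_t(a'))$ over neighboring lists $a,a'$. The \emph{charge} of a vertex $v$ at scale $\zeta$ is $\sum_{t:v_t=v}\min\{1,\zeta^2\gamma_t^2\}$.
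\end{definition}

\begin{lemma}\label{lem:gamma}
If $R_t$ is $(\eps_t,\delta_t)$-private, then $\gamma_t^2\le\eps_t^2/4+\delta_t$. If it is $\rho_t$-zCDP, then $\gamma_t^2\le\rho_t$.
\end{lemma}
\begin{proof}
Let $\mu,\nu$ be the output laws on neighboring lists, and put $\mu'=\min\{\mu,e^{\eps_t}\nu\}$. At points where $\mu\ge\nu$,
\[
(\sqrt\mu-\sqrt\nu)^2\le(\sqrt{\mu'}-\sqrt\nu)^2+(\mu-\mu')\le\mu\eps_t^2/4+(\mu-\mu').
\]
These terms sum to at most $\eps_t^2/4+\delta_t$, and the other points are symmetric. For the second claim, $h^2$ is at most the KL divergence, which zCDP bounds by $\rho_t$.
\end{proof}

\section{Hiding Edges Behind a Short Key}\label{sec:keys}

This section proves two general lemmas. The first shows that a private mechanism reveals very little about whether its input was drawn using an unknown key. The second combines many such guarantees under arbitrary interleaving.

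Let $\Sigma=[K]\times\{0,\dots,N-1\}$, and let $\mu$ be the uniform distribution on $\Sigma^\Delta$. A \emph{key} is a tuple $x=(x^1,\dots,x^\Delta)$ of functions from $[K]$ to $\{0,\dots,N-1\}$. In a \emph{random key} these functions are independent, and each has $p$-wise independent uniform values, where $p$ is even. Let $\mu_x$ be the law of the vector with coordinates $z_c=(g_c,x^c(g_c))$, where $g_1,\dots,g_\Delta$ are independent and uniform in $[K]$. Note that $\E_x\mu_x=\mu$.

\begin{lemma}\label{lem:one}
Let $M$ be a mechanism on $\Sigma^\Delta$ that is $(\eps',\delta')$-private under changes of one coordinate. Run $M$ on an input drawn from $\mu$, and let $\nu$ be the posterior density of the input relative to $\mu$. Let $x$ be an independent random key, and put $\lambda=\E_{z\sim\mu_x}\nu(z)$. If $0<\alpha\le1$ and $K\ge16p^2e^{2\eps'}\Delta/\alpha^2$, then
\[
\E\,(|\lambda-1|-\alpha)_+\le2\Delta\delta'+2^{-p}.
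\]
\end{lemma}
\begin{proof}
Put $B=e^{\eps'}$. Write $\nu(z)=\prod_c\psi_c(z_c\mid z_{<c})$, where each factor is a conditional density relative to the uniform law on $\Sigma$.

We first make these densities bounded. Compare running $M$ on $z\sim\mu$ with running it on a copy of $z$ whose $c$-th coordinate is resampled. Privacy, applied to the event $\psi_c(z_c\mid z_{<c})>B$, gives
\[
\E\;\E_{y\in\Sigma}\,(\psi_c(y\mid z_{<c})-B)_+\le\delta',
\]
where the outer expectation is over the output of $M$ and $z_{<c}$. Redistribute this excess mass to obtain conditional densities $\psi'_c\le B$, and define $\nu'$ and $\lambda'$ from them. Coupling one coordinate at a time shows that the expected total variation distance between $\nu$ and $\nu'$ is at most $\Delta\delta'$. Since $\E_x\mu_x=\mu$, we get $\E|\lambda-\lambda'|\le2\Delta\delta'$.

Now fix the output of $M$. Then $\lambda'$ is an average of terms, each of which depends on one value of each function $x^c$. So $\E_x(\lambda'-1)^p$ is unchanged if all the values $x^c(g)$ are made fully independent, and we assume that they are. Let
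\[
Y_c=\E_{z\sim\mu_x}\prod_{j\le c}\psi'_j(z_j\mid z_{<j}),
\]
so that $Y_0=1$ and $Y_\Delta=\lambda'$. We have $Y_c=Y_{c-1}\cdot\frac1K\sum_g\bar\psi(g,x^c(g))$, where $\bar\psi$ is a mixture of the densities $\psi'_c(\cdot\mid z_{<c})$ whose weights depend only on $x^1,\dots,x^{c-1}$. Thus $0\le\bar\psi\le B$, and $\bar\psi$ has mean $1$. It follows that
\[
Y_c-Y_{c-1}=\sum_{g\in[K]}\frac{Y_{c-1}}K\Big(\bar\psi(g,x^c(g))-\E_a\bar\psi(g,a)\Big)
\]
is a sum of $K$ martingale differences, each at most $BY_{c-1}/K$ in absolute value. By~\eqref{eq:burk},
\[
\|Y_c-1\|_p\le pB\sqrt{\Delta/K}\,\max_{j<c}\|Y_j\|_p\le\frac\alpha4\max_{j<c}\|Y_j\|_p.
\]
Induction gives $\|Y_c\|_p\le2$ and $\|Y_c-1\|_p\le\alpha/2$ for all $c$. Since $(|y|-\alpha)_+\le|y|^p/\alpha^{p-1}$, we obtain $\E_x(|\lambda'-1|-\alpha)_+\le2^{-p}$. Adding $\E|\lambda-\lambda'|$ proves the lemma.
\end{proof}

Fix $\theta=1/20$ for the rest of the paper. A stopping time equals $\infty$ if its condition is never met.

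\begin{lemma}\label{lem:many}
Let $\lambda_1,\dots,\lambda_S$ be bounded nonnegative martingales on steps $0,\dots,\fin$, each starting at $1$. Suppose that at each step at most one of them changes, and that its index is determined before the step. Let $\alpha=\theta/(24\sqrt S\ln n)$, and suppose that $\E(|\lambda_s(\fin)-1|-\alpha)_+\le\delta_1$ for all $s$. Put $L=\prod_s\lambda_s$. Then there is a stopping time $U$, no later than the first time that $|\ln L|>\theta$, such that
\[
\E[L(U)\,;\,U<\infty]=O(n^{-2}+S\delta_1/\alpha).
\]
If $U$ is finite, some $\lambda_s$ changes at step $U$.
\end{lemma}
\begin{proof}
Let $X_s=\lambda_s-1$ and $\kappa=1/(4\alpha\sqrt S)=6\ln(n)/\theta$. Only one factor moves at a time, so the two products $Z^\pm=\prod_s(1\pm\kappa X_s)$ are martingales with mean $1$. Let $U_0$ be the first time that some $|X_s|$ exceeds $2\alpha$. Let $U$ be the minimum of $U_0$ and the first time that $\max\{Z^+,Z^-\}\ge n^2$.

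Before $U_0$ we have $|\kappa X_s|\le1/2$ for all $s$. Since $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$,
\[
\ln Z^\pm\ge\pm\kappa\sum_sX_s-\frac14,\qquad\Big|\ln L-\sum_sX_s\Big|\le4\alpha^2S\le\frac\theta2.
\]
If $|\ln L|>\theta$ at such a time, then one of $Z^\pm$ is at least $n^3e^{-1/4}\ge n^2$. So $U$ comes early enough.

Evaluate processes at $\fin$ when $U=\infty$, and put $\Xi=\sum_s(|X_s(U)|-\alpha)_+$. Convexity and optional stopping give $\E\,\Xi\le S\delta_1$. Let $E_0$ be the event $U=U_0<\infty$. On $E_0$ we have $\Xi>\alpha$, so $\Pr[E_0]\le S\delta_1/\alpha$. Also on $E_0$, the index $s$ that moves at step $U$ satisfies $|X_s(U)|\le2\Xi$, and the other factors of $Z^\pm$ have product in $(0,2n^2]$. Hence $Z^\pm(U)\ge-4n^2\kappa\Xi$ on $E_0$, while $Z^\pm(U)>0$ outside $E_0$. Therefore
\[
2=\E[Z^+(U)+Z^-(U)]\ge n^2\Pr[U<\infty\text{ and not }E_0]-8n^2\kappa S\delta_1.
\]
This gives $\Pr[U<\infty]\le2n^{-2}+3S\delta_1/\alpha$. Finally, if $U<\infty$ and $s$ moves at step $U$, then $L(U)\le e^\theta\lambda_s(U)/(1-2\alpha)\le4+2\Xi$. Taking expectations finishes the proof.
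\end{proof}

\section{The Lower Bound for $k$-Core Decomposition}\label{sec:lower}

Theorems~\ref{thm:budget} and~\ref{thm:calls} both come from the following statement.

\begin{theorem}\label{thm:main}
Let $1\le\zeta\le n^{1/9}$. There is a distribution on pairs $(G,b)$, where $G$ is an $n$-vertex graph and $b$ is a bit, and there is a fixed set of $\tOm(n/\zeta^4)$ vertices called \emph{sensors}, such that the following hold.
\begin{enumerate}
\item With probability $1-o(1)$, the graph has maximum degree $O(\zeta+\log n)$, and comparing any $(2-\eta,\zeta+3\ln n)$-approximation of its degeneracy with a fixed threshold yields $b$.
\item If an $(\eps,1/n)$-LEDP protocol outputs $b$ with probability at least $0.65$, then with probability at least $0.07$ the average charge of the sensors at scale $\zeta$ is $\tOm(n/\zeta^8)$.
\end{enumerate}
\end{theorem}

We build a monotone circuit in Section~\ref{sec:circuit}, turn it into a graph in Section~\ref{sec:graph}, and analyze private protocols in Section~\ref{sec:analysis}.

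\paragraph{Parameters.}
Let $\beta=\eta/10$ and $q=\lceil4/\beta\rceil$. Let $\Delta$ be the least multiple of $q$ that is at least $30(\zeta+\log n)/\eta$. Put
\[
p=2\lceil\log n\rceil,\quad W=(1+\Delta p)\lceil\log n\rceil,\quad S=W\Delta,\quad
\alpha=\frac{\theta}{24\sqrt S\ln n},\quad K=\Big\lceil\frac{16p^2e^{4\eps}\Delta}{\alpha^2}\Big\rceil.
\]
Thus $W=\tO(\Delta)$, $S=\tO(\Delta^2)$ and $K=\Theta(S\Delta\log^4n)=\tO(\Delta^3)$. Let $N=2^\ell$ be the largest power of two that is at most $n/(\Delta^6\log^{C_0}n)$, where $C_0$ is a large constant. Then $N=\tOm(n^{1/3})$. Let $\Lambda$ be the least power of two that is at least $2(\ell+1)$. The number of \emph{stages} is $m=N/\Lambda$.

To draw a random key, choose $\Delta$ uniform polynomials of degree less than $p$ over the field of size $2^{\lceil\log n\rceil}$. Evaluate them at $K$ fixed distinct points and keep $\ell$ bits of each value. A key together with a stage number is then described by $W$ bits.

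\subsection{A Monotone Circuit}\label{sec:circuit}

\paragraph{The secrets.}
Let $x_1,\dots,x_m$ be independent random keys, and let $x_0$ be the key whose values are all $0$. The bit $b$ is the first bit of the description of $x_m$.

Stage $i$ also has a secret location $J_i\in\{0,1\}^\ell$. Let $y_i$ be the number $(i-1)\Lambda$ written with $\ell$ bits. Consider the butterfly network with levels $0,\dots,\ell$ and node set $\{0,1\}^\ell$ on each level. The \emph{path of stage $i$} visits, on level $r$, the node formed by the first $r$ bits of $y_i$ and the last $\ell-r$ bits of $J_i$. We draw $J=(J_1,\dots,J_m)$ uniformly from the tuples whose paths are node-disjoint, independently of the keys.

\begin{lemma}\label{lem:location}
Such tuples exist. Given all the other locations, $J_i$ is uniform on a set of at least $N/2$ values.
\end{lemma}
\begin{proof}
The path of stage $i'$ can meet that of stage $i$ on level $r$ only if $y_{i'}$ and $y_i$ share their first $r$ bits. At most $2^{\ell-r}/\Lambda$ stages $i'\ne i$ have this property, and each excludes $2^r$ values of $J_i$. Over all levels, at most $(\ell+1)N/\Lambda\le N/2$ values are excluded. The same count shows that a tuple can be built greedily.
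\end{proof}

Put $w_r=\min\{m,\lceil6m2^{-r}+3\log n\rceil\}$. Call the keys \emph{balanced} if, for all $c,g,r$, at most $w_r$ of the values $x_1^c(g),\dots,x_m^c(g)$ begin with any given $r$ bits. By the Chernoff bound and a union bound, the keys are balanced with probability $1-o(1)$.

\paragraph{Inputs and outputs.}
The circuit has an input, called a \emph{sensor gate}, for each triple $(\chi,j,\rho)$. Here $\chi\in\{0,1\}$ is a color, $j\in\{0,1\}^\ell$ is a location, and $\rho\in[W]\times\{0,1\}$. The $2W$ sensor gates with the same $(\chi,j)$ form a \emph{module}. The \emph{active gates of stage $i$} are the $W$ gates of module $(i\bmod2,J_i)$ that spell out $(i,x_i)$. That is, the gate with $\rho=(r,e)$ is active if bit $r$ of $(i,x_i)$ equals $e$. Let $X_i$ be the input that sets exactly the active gates of stages $1,\dots,i$ to $1$.

The circuit has an output, called an \emph{emitter gate}, for each tuple $(\chi,\rho,c,g,a)$ with $c\in[\Delta]$ and $(g,a)\in\Sigma$. It has one more output, called the \emph{verdict}.

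\begin{lemma}\label{lem:circuit}
There is a fixed acyclic monotone circuit with $\tO(N\Delta^5)$ gates that behaves as follows whenever the keys are balanced. On input $X_i$, for $0\le i\le m$, the emitter gate $(\chi,\rho,c,g,a)$ has value $1$ exactly when $a\in\{x_0^c(g),\dots,x_i^c(g)\}$. On input $X_m$ the verdict equals $b$.
\end{lemma}
\begin{proof}
Represent a word by two wires per bit. Either exactly one wire of each pair carries $1$, or no wire does and the word is \emph{blank}. We use two operations. First, we can compute any Boolean function of some words with constant overhead in size, since negation swaps the two wires of a pair. Using AND gates, we make the result blank if an argument is blank or if a computed condition fails. Second, we can merge two words, at most one of which is nonblank, by taking ORs.

\emph{From modules to stages.} Merge the words of modules $(0,j)$ and $(1,j)$ at node $j$ on level $0$ of the butterfly. Each node reads the stage number of its word and forwards the word along the path of that stage. The paths are disjoint, so all merges are legal. On input $X_i$, node $y_{i'}$ of the last level holds $(i',x_{i'})$ if $i'\le i$, and is blank otherwise. The verdict is read from node $y_m$.

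\emph{From stages to emitters.} Fix $(c,g)$, and compute the addresses $x_{i'}^c(g)$ into an array of $m$ slots. The nonblank slots form a prefix of the array. We distribute the addresses down a binary tree of depth $\ell$. A node of depth $r$ corresponds to a string of $r$ bits. It has $w_r$ slots, and a prefix of these slots will hold the addresses that begin with that string.

To fill a child from its parent, discard the addresses whose next bit is wrong. For each nonblank slot $s$, compute with a running counter the number $D_s$ of discarded addresses in slots $1,\dots,s$, and attach it to the address. In phases $r=0,1,\dots,\lfloor\log m\rfloor$, move each kept word $2^r$ slots to the left if bit $r$ of its counter is $1$. After $r$ phases, the word from slot $s$ is in slot $s-(D_s\bmod2^r)$. For kept slots $s<s'$,
\[
(D_{s'}\bmod2^r)-(D_s\bmod2^r)\le D_{s'}-D_s<s'-s,
\]
so words never collide. At the end the kept words form a prefix, which fits in the child because the keys are balanced.

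For $a\ne0$, the emitter gates $(\chi,\rho,c,g,a)$ test whether the first slot of leaf $a$ is nonblank. For $a=0$ they are the constant $1$. The butterfly has $\tO(NW)$ gates, each of the $\Delta K$ trees has $\tO(N)$ gates, and there are $4W\Delta KN$ emitter gates. The total is $\tO(N\Delta^5)$.
\end{proof}

\subsection{From the Circuit to a Graph}\label{sec:graph}

We first add feedback from the verdict. On every wire, insert an OR gate whose second input is the verdict. Give every sensor gate the verdict as its one input. Then insert copy gates so that each gate feeds at most two wires, no two gates are joined by more than one wire, and no wire joins a sensor gate to an emitter gate. The size grows by a constant factor. Every gate is now a constant $1$, a copy, a binary AND, a binary OR, or a sensor gate.

\paragraph{Public edges.}
Replace each gate by a \emph{fuse}. This consists of blocks $B_1,\dots,B_q$ of $\Delta$ vertices each, with consecutive blocks completely joined. Its \emph{ends} are $B_1$ and $B_q$. To \emph{tie} an end to another fuse, split the end into $q$ equal parts and completely join the $r$-th part to the $r$-th block of that fuse. Each vertex of the end gains $\Delta$ edges, and each vertex of the other fuse gains $\Delta/q$ edges. We make these ties:
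\begin{itemize}
\item For a copy or AND gate, tie both ends to the fuse of each input.
\item For an OR gate, tie $B_1$ to the first input and $B_q$ to the second.
\item For a sensor gate, tie $B_q$ to its input. A constant gate makes no ties.
\end{itemize}
A fuse receives at most four ties, which give each of its vertices at most $4\Delta/q\le\beta\Delta$ edges. There are $\tO(N\Delta^6)$ vertices, and this is at most $n$ if $C_0$ is large. Add isolated vertices to reach exactly $n$.

\paragraph{Hidden edges.}
The \emph{sensors} are the vertices in block $B_1$ of the sensor gates. There are $4NS=\tOm(n/\zeta^4)$ of them. A sensor is \emph{active} in stage $i$ if its gate is, so each stage has $S$ active sensors. The \emph{emitters} are the vertices in block $B_2$ of the emitter gates.

Given the secrets, each sensor independently draws a vector $z\in\Sigma^\Delta$. The active sensors of stage $i$ draw from $\mu_{x_{i-1}}$, and all inactive sensors draw from $\mu$. For each $c\in[\Delta]$, the $r$-th sensor of gate $(\chi,j,\rho)$ is joined to the $r$-th emitter of gate $(\chi,\rho,c,z_c)$. This completes $G$. Only the hidden edges are random.

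Call the instance \emph{good} if three conditions hold:
\begin{itemize}
\item the keys are balanced;
\item every emitter has at most $\beta\Delta$ hidden edges;
\item every inactive sensor has at most $\beta\Delta$ hidden edges to gates that have value $1$ on $X_m$.
\end{itemize}
Given balanced keys and $J$, the last two counts are sums of independent indicators. Their means are at most $(w_\ell+2)/K\le1$ and $\Delta(m+1)/N\le\beta\Delta/6$, respectively. Since $\beta\Delta\ge3\log n$, the instance is good with probability $1-o(1)$. A good instance has maximum degree at most $4\Delta$.

\begin{lemma}\label{lem:gap}
In a good instance, $d\le(1+2\beta)\Delta$ if $b=1$, and $d\ge(2-\beta)\Delta$ if $b=0$.
\end{lemma}
\begin{proof}
Let $b=1$. We delete all vertices so that each has degree at most $(1+2\beta)\Delta$ when deleted. Call a fuse \emph{ready} in the following cases: it is a constant; it is a copy or AND with all input fuses deleted; it is an OR or a sensor gate with an input fuse deleted; or it is a sensor gate whose hidden neighbors are all deleted.

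In a ready fuse, one end has lost all the edges from its own ties or sensor vectors. Each vertex of the other end has at most $\Delta$ such edges left. Delete the blocks in order, starting from the first of these ends. Each vertex then has at most $\Delta$ edges to the next block or out of the far end. It has at most $\beta\Delta$ more from received ties, and at most $\beta\Delta$ more if it is an emitter. So a ready fuse can be deleted.

Suppose that the active gates of stages $1,\dots,i$ have been deleted, which is trivially true for $i=0$. Following the circuit, we can delete every gate that has value $1$ on $X_i$. By Lemma~\ref{lem:circuit}, this removes all hidden neighbors of the active sensors of stage $i+1$, so their gates become ready. By induction we reach $X_m$ and delete the verdict. The feedback wires then let us delete every remaining gate.

Now let $b=0$. Evaluate the circuit on $X_m$, giving each inserted gate the value of its wire. Consider the union of the fuses of the gates with value $0$. It contains the verdict, so it is nonempty. Within this union, a vertex of an inner block has degree at least $2\Delta$. A vertex of an end has $\Delta$ neighbors in its own fuse. If it is not a sensor, its end is tied to a gate with value $0$, which gives it $\Delta$ more. If it is a sensor, it is inactive and has at least $(1-\beta)\Delta$ hidden neighbors in the union.
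\end{proof}

We have $(2-\eta)(1+2\beta)\le2-6\beta$ and $5\beta\Delta>2(\zeta+3\ln n)$. So the valid estimates for $b=1$ all lie below those for $b=0$. This proves part~1 of Theorem~\ref{thm:main}.

\subsection{Analysis of a Private Protocol}\label{sec:analysis}

Fix an $(\eps,1/n)$-LEDP protocol. Changing one coordinate of a sensor's vector changes at most two edges. The transcript is therefore $(2\eps,\delta')$-private under such a change, with $\delta'=O(1/n)$.

Let $\PP$ be the joint law of the secrets, the graph and the transcript. Let $\QQ_i$ be the same law, except that the active sensors of stage $i$ draw from $\mu$. Let $\QQ_{i-1,i}$ make this change in both stages $i-1$ and $i$. Let $\cF^i_t$ be generated by the secrets, the transcript through step $t$, and the vectors of all sensors except those active in stage $i$. Let $\cG^i_t\subseteq\cF^i_t$ also omit the vectors of the sensors active in stage $i-1$.

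The \emph{cell} of an active sensor consists of that sensor and the $\Delta KN$ emitters to which it could be joined. The $2S$ cells of two consecutive stages are pairwise disjoint; this is the purpose of the colors. Given the public coins, the probability of the first $t$ messages is a product of one factor per vertex, and each factor depends on the graph only through that vertex's list. For a sensor $s$ active in stage $i$, let $f_{s,t}(z)$ be the product of the factors in its cell, when $s$ has vector $z$ and all other vectors keep their actual values. Define
\[
\lambda_s(t)=\frac{\E_{z\sim\mu_{x_{i-1}}}f_{s,t}(z)}{\E_{z\sim\mu}f_{s,t}(z)},\qquad
L_i(t)=\prod_{s\text{ active in stage }i}\lambda_s(t).
\]
By disjointness, $f_{s,t}$ does not depend on the vectors of the other active sensors of stages $i-1$, $i$ and $i+1$. Integrating out the omitted vectors therefore gives three facts.
\begin{itemize}
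\item On $\cF^i_t$, the density of $\PP$ relative to $\QQ_i$ is $L_i(t)$.
\item On $\cG^i_t$, the density of $\PP$ relative to $\QQ_{i-1,i}$ is $L_{i-1}(t)L_i(t)$. Each factor $\lambda_s$ is itself a density process, obtained by restoring the law of $s$ alone. So it is a martingale under $\QQ_{i-1,i}$, bounded by $N^\Delta$.
\item Step $t$ changes $\lambda_s$ only if $v_t$ lies in the cell of $s$.
\end{itemize}

Let $T_i$ be the first time that $|\ln L_i|>2\theta$. Informally, this is when the protocol first notices stage $i$. For $2\le i\le m$, let $O_i$ be the event that $|\ln L_i(t)|\le\theta$ at all times $t\le T_{i-1}$. On $O_i$, if $T_i$ is finite then $T_{i-1}<T_i$. We first show that the stages are noticed in order.

\begin{lemma}\label{lem:order}
With $\PP$-probability $1-o(1)$, all of $O_2,\dots,O_m$ hold.
\end{lemma}
\begin{proof}
Fix $i$ and work under $\QQ=\QQ_{i-1,i}$. The key $x_{i-1}$ has two roles under $\PP$: it selects the active gates of stage $i-1$, and it gives the law of the active vectors of stage $i$. Under $\QQ$ neither role affects the graph. So $x_{i-1}$ is independent of the other secrets, the graph and the transcript.

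Fix a sensor $s$ active in stage $i$, and condition on the other secrets and on all other vectors. The posterior density of the vector of $s$ is $f_{s,\fin}/\E_\mu f_{s,\fin}$. Lemma~\ref{lem:one} with $\eps'=2\eps$ gives
\[
\E_\QQ(|\lambda_s(\fin)-1|-\alpha)_+\le\delta_1=O(\Delta/n).
\]
Apply Lemma~\ref{lem:many} to the sensors of stage $i$ with the filtration $\cG^i$, and let $U$ be the resulting stopping time. If $O_i$ fails, then $U$ is finite and $U\le T_{i-1}$. Step $U$ calls a vertex in a cell of stage $i$, so $L_{i-1}(U)=L_{i-1}(U-1)\le e^{2\theta}<2$. Changing measure,
\[
\PP[O_i\text{ fails}]\le2\,\E_\QQ[L_i(U)\,;\,U<\infty]=O\big(n^{-2}+S\Delta/(\alpha n)\big)=\tO(\Delta^4/n).
\]
The hidden logarithms do not depend on $C_0$, and $m\le n/(\Delta^6\log^{C_0}n)$. A union bound finishes the proof.
\end{proof}

Next we show that passing from one stage to the next is expensive. Let $\omega_t=\min\{1,\Delta^2\gamma_t^2\}$ if $v_t$ is a sensor, and let $\omega_t=0$ otherwise. For a constant $c_0>0$, call stage $i$ \emph{cheap} if $O_i$ holds, $T_i<\infty$, and $\sum_{T_{i-1}<t\le T_i}\omega_t\le c_0N$.

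\begin{lemma}\label{lem:search}
If $c_0$ is a sufficiently small absolute constant, then $\PP[\text{stage }i\text{ is cheap}]\le0.01$ for $2\le i\le m$.
\end{lemma}
\begin{proof}
Write $\QQ=\QQ_i$, $L=L_i$ and $\cF_t=\cF^i_t$. Let $h_t$ be the Hellinger distance between the conditional laws of message $t$ given $\cF_{t-1}$ under $\PP$ and under $\QQ$. If $v_t$ lies in no cell of stage $i$, its list is determined by $\cF_0$, and so $h_t=0$.

\emph{Step 1: individual edges remain unlikely.}
For an emitter $u$ in a cell of stage $i$, let $e_u$ be the possible edge from $u$ to the sensor of that cell. Let $\pi_u^\PP(t)$ and $\pi_u^\QQ(t)$ be the conditional probabilities of $e_u\in G$ given $\cF_t$. Each is a martingale under its own measure.

Under either measure, condition on the secrets and the vectors in $\cF_0$. The prior probability $\pi_u(0)$ is at most $1/K$. Conditioning further on $e_u\in G$ fixes one coordinate of one vector and leaves the others unchanged. By privacy,
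\[
\E[\pi_u(\fin)^2]=\pi_u(0)\,\E[\pi_u(\fin)\mid e_u\in G]\le\pi_u(0)\big(e^{2\eps}\pi_u(0)+\delta'\big).
\]
The priors sum to $S\Delta$. Hence
\begin{equation}\label{eq:post}
\sum_u\E_\PP[\pi_u^\PP(\fin)^2]+\sum_u\E_\QQ[\pi_u^\QQ(\fin)^2]\le2S\Delta\big(e^{2\eps}/K+\delta'\big)=o(1).
\end{equation}
Let $V$ be the first time before $T_i$ at which some $\pi_u^\PP$ or $\pi_u^\QQ$ exceeds $1/2$. Before $T_i$ we have $1/2\le L\le2$. So Doob's maximal inequality and~\eqref{eq:post} give $\PP[V<\infty]=o(1)$.

\emph{Step 2: reduction to a sum of Hellinger distances.}
Let $I_0$ be the set of steps $t>T_{i-1}$ with $\sum_{T_{i-1}<t'\le t}\omega_{t'}\le c_0N$. Let $I$ be the set of $t\in I_0$ with $t\le\min\{T_i,V\}$. Membership of $t$ in $I$ is determined by $\cF_{t-1}$. So $I$ is an interval $(A,B]$, where $A=\min\{T_{i-1},\fin\}$ and $B=A+|I|$ are stopping times.

If stage $i$ is cheap and $V=\infty$, then $B=T_i$ and $|\ln(L(B)/L(A))|>\theta$. This inequality implies $L(B)\le C(\sqrt{L(B)}-\sqrt{L(A)})^2$ for an absolute constant $C$. Changing measure at time $B$,
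\[
\PP[\text{stage }i\text{ is cheap}]\le o(1)+C\,\E_\QQ\big(\sqrt{L(B)}-\sqrt{L(A)}\big)^2.
\]
Under $\QQ$, the process $L$ is a martingale, and $\E_\QQ[\sqrt{L(t)}\mid\cF_{t-1}]=\sqrt{L(t-1)}\,(1-h_t^2)$. Therefore
\begin{align*}
\E_\QQ\big(\sqrt{L(B)}-\sqrt{L(A)}\big)^2
&=2\,\E_\QQ\Big[\sqrt{L(A)}\big(\sqrt{L(A)}-\sqrt{L(B)}\big)\Big]\\
&=2\,\E_\QQ\sum_{t\in I}\sqrt{L(A)L(t-1)}\;h_t^2\;\le\;4\,\E_\QQ\sum_{t\in I}h_t^2.
\end{align*}
It remains to bound the last expectation by $8c_0+o(1)$.

\emph{Step 3: calls to emitters contribute $o(1)$.}
Suppose that step $t\in I$ calls an emitter $u$ in a cell of stage $i$. Its list is determined by $\cF_0$, except for $e_u$. Let $R^0$ be the law of its message when $e_u$ is absent. Let $R^\PP$ and $R^\QQ$ be the two conditional laws of the message given $\cF_{t-1}$. By Bayes' rule, the observed message $y$ satisfies
\[
\frac{R^0(y)}{R^\PP(y)}=\frac{1-\pi_u^\PP(t)}{1-\pi_u^\PP(t-1)}.
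\]
We have $\pi_u^\PP(t-1)\le1/2$, and $(\sqrt r-1)^2\le(r-1)^2$ for $r\ge0$. Hence
\[
h^2(R^0,R^\PP)\le2\,\E_\PP\big[(\pi_u^\PP(t)-\pi_u^\PP(t-1))^2\mid\cF_{t-1}\big],
\]
and the same holds with $\QQ$ in place of $\PP$. Also $h_t^2\le2h^2(R^0,R^\PP)+2h^2(R^0,R^\QQ)$. Sum over these steps and take $\QQ$-expectations. For the terms involving $\PP$, change measure on $\cF_{t-1}$, which loses a factor of at most $2$. The expected squared increments of a martingale sum to at most its final second moment. So the total is $o(1)$ by~\eqref{eq:post}.

\emph{Step 4: calls to sensors contribute at most $8c_0$.}
Suppose that step $t$ calls a sensor active in stage $i$. Both conditional laws are mixtures of the outputs of $R_t$ on lists that differ pairwise in at most $2\Delta$ edges. The triangle inequality and convexity give $h_t^2\le\min\{1,4\Delta^2\gamma_t^2\}\le4\omega_t$.

Under $\QQ$, every sensor of module $(i\bmod2,J_i)$ draws from $\mu$, just as in an unused module. Given the other locations, $J_i$ is therefore independent of the keys, the graph and the transcript. These data and $J_{i-1}$ determine $T_{i-1}$ and $I_0$. The steps in $I_0$ have total weight at most $c_0N$. By Lemma~\ref{lem:location}, the expected weight of those that call module $(i\bmod2,J_i)$ is at most $c_0N/(N/2)=2c_0$.

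Combining the four steps, stage $i$ is cheap with probability at most $32Cc_0+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Under $\QQ_m$, the uniform bit $b$ is independent of the transcript. So the $\PP$-probability that the protocol is correct and $T_m=\infty$ is at most $e^{2\theta}/2<0.553$. It follows that $\PP[T_m<\infty]\ge0.097$.

By Lemma~\ref{lem:search} and Markov's inequality, the probability that at least half of the stages $2,\dots,m$ are cheap is at most $0.02$. Together with Lemma~\ref{lem:order}, this shows that with probability at least $0.07$ the time $T_m$ is finite, all the events $O_i$ hold, and fewer than half of these stages are cheap. In that case $T_1<\dots<T_m$, so the intervals $(T_{i-1},T_i]$ are disjoint and
\[
\sum_t\omega_t\ge c_0N(m-1)/2.
\]
There are $4NS$ sensors, so their average charge at scale $\Delta$ is $\Omega(m/S)=\tOm(n/\Delta^8)$. Since $\zeta\le\Delta=O(\zeta\log n)$, passing to scale $\zeta$ loses only logarithmic factors.
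\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:budget} and~\ref{thm:calls} for core numbers and degeneracy]
We may assume $1\le\zeta\le n^{1/9}$. The maximum of approximate core numbers approximates the degeneracy. So by Theorem~\ref{thm:main} the protocol recovers $b$ with probability at least $2/3-o(1)$. By averaging, there is a good instance on which, with probability at least $1/20$, the $\tOm(n/\zeta^4)$ sensors have average charge $\tOm(n/\zeta^8)$.

A call adds at most $1$ to a charge, and a round calls each vertex at most once. This proves Theorem~\ref{thm:calls}.

In an $\eps$-budgeted protocol, Lemma~\ref{lem:gamma} bounds every charge by $\sum_t\min\{1,\zeta^2\eps_t^2/4\}\le\sum_t\zeta\eps_t/2=O(\zeta)$. Hence $\zeta^9=\tOm(n)$. Under either quadratic budget, the same lemma bounds every charge by $O(\zeta^2)$. Hence $\zeta^{10}=\tOm(n)$.
\end{proof}

\section{A Matching Ratio from \cite{DLR22}}\label{sec:upper}

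The next result is essentially the algorithm of~\cite{DLR22}. We include a short proof, in a form that covers all three problems, to confirm that the threshold is exactly $2$.

\begin{theorem}
There is an $\eps$-budgeted protocol with $O(\log^2n)$ rounds that $(2+\eta,O(\log^3n))$-approximates the core numbers, the degeneracy and a low out-degree ordering.
\end{theorem}
\begin{proof}
Use the thresholds $\tau_j=(1+\beta)^j$ for $j=0,1,\dots$, ending with the first that exceeds $3n$. Spend $\lceil\log_{1+\beta}n\rceil+1$ rounds on each, for a total of $r=O(\log^2n)$ rounds. In each round, every remaining vertex releases its remaining degree plus Laplace noise of scale $2r/\eps$. This protocol is $\eps$-budgeted, and with high probability all noise values are bounded by some $\xi=O(\log^3n)$. Remove a vertex when its noisy degree is at most $\tau_j+\xi$, and set $\hat k(v)=\tau_j$. Order the vertices by removal time.

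A vertex $v$ has remaining degree at most $\hat k(v)+2\xi$ when it is removed, and this bounds its out-degree. Applying the bound to the first removed vertex of the $k(v)$-core gives $k(v)\le\hat k(v)+2\xi$.

For the other direction, let $\kappa=\tau_j/(2+2\beta)$, and let $H$ be the set of remaining vertices with core number at most $\kappa$. In a minimum-degree peeling order of $G$, the vertices with core number at most $\kappa$ come first, and each has at most $\kappa$ later neighbors. So at most $\kappa|H|$ remaining edges touch $H$, and the remaining degrees in $H$ sum to at most $2\kappa|H|$. A vertex that survives the round has degree above $\tau_j$. Thus $H$ shrinks by a factor $1+\beta$ per round and is empty before the next threshold. Hence $\hat k(v)\le\max\{1,2(1+\beta)^2k(v)\}\le(2+\eta)k(v)+1$.
\end{proof}

\section{Low Out-Degree Ordering}

An ordering does not by itself reveal the degeneracy, but one more call to each vertex does.

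\begin{proof}[Proof of Theorems~\ref{thm:budget} and~\ref{thm:calls} for orderings]
After the ordering is published, let each vertex release its number of later neighbors plus Laplace noise of scale $1$. An edge affects only one of these counts, so the extended protocol is $(\eps+1,1/n)$-LEDP. Every ordering has maximum out-degree at least $d$. So with probability at least $2/3-o(1)$, the largest released value is a $(2-\eta,\zeta+3\ln n)$-approximation of $d$.

Apply Theorem~\ref{thm:main} with $\eps+1$ in place of $\eps$. The extra round adds at most $1$ to each charge, which is negligible because $n/\zeta^8\ge n^{1/9}$. The sensors therefore have average charge $\tOm(n/\zeta^8)$ in the original protocol, and both theorems follow as before.
\end{proof}

\begin{thebibliography}{MPSL25}

\bibitem[AM84]{AM84}
R.~Anderson and E.~W. Mayr.
A P-complete problem and approximations to it.
Technical report, Stanford University, 1984.

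\bibitem[BCF+26]{BCF26}
L.~Blin, Y.~S. Couto, C.~G. Fernandes, P.~Fraigniaud, M.~Kiwi, P.~Montealegre, and I.~Rapaport.
Lower bounds for the distributed computation of graph degeneracy and $k$-core decomposition.
arXiv:2611.21511, 2026.

\bibitem[BS16]{BS16}
M.~Bun and T.~Steinke.
Concentrated differential privacy: Simplifications, extensions, and lower bounds.
In \emph{TCC}, 2016.

\bibitem[Bur88]{Bur88}
D.~L. Burkholder.
Sharp inequalities for martingales and stochastic integrals.
\emph{Ast\'erisque}, 157--158, 1988.

\bibitem[Can71]{Can71}
D.~G. Cantor.
On non-blocking switching networks.
\emph{Networks}, 1, 1971.

\bibitem[CP26]{CP26}
X.~Chen and P.~Peng.
The power of interaction in locally edge-private subgraph counting.
arXiv:2611.05038, 2026.

\bibitem[CSS19]{CSS19}
T.-H.~H. Chan, M.~Sozio, and B.~Sun.
Distributed approximate $k$-core decomposition and min-max edge orientation: Breaking the diameter barrier.
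In \emph{IPDPS}, 2019.

\bibitem[DHL+25]{DHL25}
L.~Dhulipala, M.~Henzinger, G.~Z. Li, Q.~C. Liu, A.~R. Sricharan, and L.~Zhu.
Near-optimal differentially private graph algorithms via the multidimensional AboveThreshold mechanism.
In \emph{ESA}, 2025.

\bibitem[DKLV23]{DKLV23}
M.~Dinitz, S.~Kale, S.~Lattanzi, and S.~Vassilvitskii.
Almost tight bounds for differentially private densest subgraph.
arXiv:2308.10316, 2023.

\bibitem[DLL23]{DLL23}
L.~Dhulipala, G.~Z. Li, and Q.~C. Liu.
Near-optimal differentially private $k$-core decomposition.
arXiv:2312.07706, 2023.

\bibitem[DLR+22]{DLR22}
L.~Dhulipala, Q.~C. Liu, S.~Raskhodnikova, J.~Shi, J.~Shun, and S.~Yu.
Differential privacy from locally adjustable graph algorithms: $k$-core decomposition, low out-degree ordering, and densest subgraphs.
In \emph{FOCS}, 2022. arXiv:2211.10887.

\bibitem[ELRS23]{ELRS23}
T.~Eden, Q.~C. Liu, S.~Raskhodnikova, and A.~Smith.
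Triangle counting with local edge differential privacy.
In \emph{ICALP}, 2023.

\bibitem[HKO23]{HKO23}
D.~Heath, V.~Kolesnikov, and R.~Ostrovsky.
Tri-state circuits: A circuit model that captures RAM.
In \emph{CRYPTO}, 2023.

\bibitem[HSZ24]{HSZ24}
M.~Henzinger, A.~R. Sricharan, and L.~Zhu.
Tighter bounds for local differentially private core decomposition and densest subgraph.
arXiv:2402.18020, 2024.

\bibitem[JMNR19]{JMNR19}
M.~Joseph, J.~Mao, S.~Neel, and A.~Roth.
The role of interactivity in local differential privacy.
In \emph{FOCS}, 2019.

\bibitem[JMR20]{JMR20}
M.~Joseph, J.~Mao, and A.~Roth.
Exponential separations in local differential privacy.
In \emph{SODA}, 2020.

\bibitem[KLN+11]{KLN11}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith.
What can we learn privately?
\emph{SIAM Journal on Computing}, 40(3), 2011.

\bibitem[MPSL25]{MPSL25}
P.~Mundra, C.~Papamanthou, J.~Shun, and Q.~C. Liu.
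Practical and accurate local edge differentially private graph algorithms.
arXiv:2506.20828, 2025.

\bibitem[NS81]{NS81}
D.~Nassimi and S.~Sahni.
Data broadcasting in SIMD computers.
\emph{IEEE Transactions on Computers}, C-30(2), 1981.

\end{thebibliography}
\end{document}
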